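# Recovering Binary Latent Features Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary latent feature models describe $n$ subjects by a matrix $Z\in\{0,1\}^{n\times K}$ that is observed only through a product such as $ZA$ or $ZZ^T$. For dense random $Z$, known polynomial-time methods need about $K^2$ subjects, which limits the rank to about $\sqrt n$. We show that this barrier can be passed when the features are not evenly balanced. Let the entries be Bernoulli$(p)$ with $K^{-1/2}\le p\le1/2$ and skewness $\gamma$, and put $n_*=\min(K^{3/2}/\gamma^2,K^2)$. We recover $Z$ exactly from its column space, in polynomial time, once $n$ exceeds $n_*$ by a polylogarithmic factor. For every fixed $p\neq1/2$, this raises the tractable rank from $n^{1/2}$ to nearly $n^{2/3}$. We also prove a lower bound with the same exponent for estimators that are low-degree polynomials of $ZZ^T$. In particular, such estimators cannot pass the square-root barrier at $p=1/2$.

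**Keywords:** Latent Feature Models, Binary Matrix Factorization, Spectral Methods, Low-Degree Polynomials.

## 1 Introduction

Many models in machine learning explain data by the presence or absence of hidden features. The features of $n$ subjects form a binary matrix $Z$ with $K$ columns. In linear latent feature models and in binary matrix factorization, one observes $ZA$ for an unknown real matrix $A$ [8, 22]. In additive clustering and in binary component decomposition, one observes the similarity matrix $ZZ^T$ or a weighted version of it [11, 21]. Each of these observations reveals the column space of $Z$. The difficulty is to find the binary basis of that space.

The method of Slawski, Hein and Lutsik [22] takes time exponential in $K$. The polynomial-time methods of van der Veen [25], Kueng and Tropp [11], and Coron and Gini [6] require the entrywise products of pairs of columns to be linearly independent. There are about $K^2/2$ such products, so these methods stop at $K\approx\sqrt{2n}$. Luh [12] recently showed that random sign vectors reach this limit. It has remained open, as far as we know, whether any efficient algorithm can factor $ZZ^T$ for a dense random $Z$ of rank $n^{1/2+c}$ with $c>0$.

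This paper gives such an algorithm. Its reach is governed by the skewness of the features. For Bernoulli$(p)$ entries, the thresholds are as follows, up to logarithmic factors.

| Feature probability $p$ | Subjects needed | Rank attained |
|---|---|---|
| $1/2$ (previously known) | $K^2$ | $n^{1/2}$ |
| fixed, different from $1/2$ | $K^{3/2}$ | $n^{2/3}$ |
| $K^{-a}$ with $0<a<1/2$ | $K^{3/2-a}$ | $n^{2/(3-2a)}$ |

The algorithm is spectral and uses only the column space. The feature probabilities may be unknown and unequal.

We then show that all three exponents are barriers for low-degree polynomials. Below the threshold, no such polynomial of the pairwise overlaps can estimate the number of features shared by three subjects appreciably better than a linear function does.

Section 2 sets up the problem, and Section 3 describes the algorithm. The upper and lower bounds are stated in Section 4. Section 5 reviews related work and treats noisy observations. All proofs are in the appendices.

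## 2 Problem Setting

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random scalar, vector or matrix $R$, let $\|R\|_{(q)}=(\mathbb E\|R\|^q)^{1/q}$. For a Euclidean space $V$, $\mathrm{Sym}(V)$ is the space of symmetric operators on $V$ with the Frobenius inner product. The constants $C,c>0$ may change between occurrences. Running times refer to real arithmetic, with eigendecomposition and Gaussian sampling as primitives.

### 2.2 Random Binary Factors

Let $Z=(z_{ik})\in\{0,1\}^{n\times K}$, $n\ge3$, have independent entries $z_{ik}\sim\mathrm{Bernoulli}(p_k)$. The variance and skewness of feature $k$ are
$$\sigma_k^2=p_k(1-p_k),\qquad \gamma_k=\frac{1-2p_k}{\sigma_k},\qquad\text{so that}\qquad \sigma_k^{-2}=\gamma_k^2+4. \tag{1}$$

The input is any matrix with the same column space as $Z$. Examples are $ZZ^T$, $Z\Lambda Z^T$ with $\Lambda$ positive diagonal, and $ZA$ with $A$ of rank $K$. To *recover* $Z$ is to output its columns exactly, in some order.

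When all $p_k$ equal $p$, we drop the subscripts and define
$$n_*=\min\left(K^{3/2}/\gamma^2,\;K^2\right),$$
with $n_*=K^2$ if $\gamma=0$.

### 2.3 The Square-Root Barrier

The equation $z^2=z$ becomes linear when products of unknowns are treated as new unknowns. This gives the following result, which is essentially known [6, 11, 25]. Appendix B contains a short proof.

**Proposition 2.1.** *If all $p_k\in[1/3,2/3]$ and $n\ge CK^2$, then $Z$ can be recovered in polynomial time with probability at least $1-1/n$.*

When $n\ll K^2$, the linearized system has far more unknowns than equations, and a different method is needed.

## 3 A Spectral Algorithm

### 3.1 A Quadratic Form on Matrices

Let $m=\lfloor n/12\rfloor$. Divide the first $12m$ subjects into consecutive groups $I_0,\dots,I_3$, each made of $m$ triples. The *contrast* of a triple of rows $x,x',x''$ is $(2x-x'-x'')/\sqrt6$. It removes the unknown mean and keeps a constant fraction of the skewness.

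**Step 1.** Let $X\in\mathbb R^{n\times K}$ be the basis of the column space whose first $K$ linearly independent rows form the identity matrix. Let $\hat\Sigma$ be the average of $yy^T$ over the contrasts $y$ of the rows in $I_0$. Replace $X$ by $X\hat\Sigma^{-1/2}$, and call its rows $x_1,\dots,x_n$.

**Step 2.** Let $y_1,\dots,y_m$ and $y_1',\dots,y_m'$ be the contrasts of the new rows in $I_1$ and $I_2$. For symmetric $B$, define
$$Q(B)=\frac1{m^2}\sum_{i,j=1}^m\langle y_i,y_j'\rangle\,(y_i^TBy_j')^2 .$$

Suppose the contrasts of $Z$ in $I_0$ span $\mathbb R^K$. Then
$$x_i=Wt_i,\qquad t_i=(z_{ik}/\sigma_k)_{k\le K},$$
for an invertible matrix $W$ that depends only on the rows in $I_0$. We will see that the leading eigenspace of $Q$ is close to the span of the rank-one matrices formed from the columns of $W$.

### 3.2 Rounding

Let $P$ be an orthogonal projector on $\mathrm{Sym}(V)$. The procedure $\mathrm{Round}(P)$ looks for a nearly rank-one matrix in its range. Put $L=\lceil C_L\log n\rceil$ for a large absolute constant $C_L$. The procedure makes up to $\lceil3\log_2n\rceil$ independent trials of the following form.

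1. Start from the identity $M$ on $V$, and repeat the following $L$ times. Draw a standard Gaussian element $\Gamma$ of the range of $P$. Replace $M$ by $\cos(\Gamma)M$ with probability $\|\cos(\Gamma)M\|_F^2/\|M\|_F^2$, and by $\sin(\Gamma)M$ otherwise.
2. Let $v$ be a leading left singular vector of $M$. If $\|P(vv^T)\|_F\ge0.99$, stop and return a leading unit eigenvector of $P(vv^T)$.

### 3.3 Decoding and Deflation

**Step 3.** Start from $V=\mathbb R^K$ and repeat the following $K$ times.

- (a) Let $r=\dim V$. Let $P$ project onto the span of the $r$ leading eigenvectors of $Q$ restricted to $\mathrm{Sym}(V)$. Put $u=\mathrm{Round}(P)$.
- (b) Sort the numbers $\langle u,x_i\rangle$, $i\in I_3$, and cut at the widest gap to obtain labels $\ell_i\in\{0,1\}$. Solve the linear system $\langle w,x_i\rangle+w_0=\ell_i$, $i\in I_3$. If $w_0\ne0$, replace $w$ by $-w$.
- (c) Output the column $Xw$, and replace $V$ by $V\cap w^\perp$.

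The algorithm fails if any operation is undefined. It runs in polynomial time and does not use the $p_k$. Part (b) turns an approximate direction into an exact column, so errors do not accumulate over the $K$ rounds.

## 4 Thresholds for Efficient Recovery

### 4.1 Exact Recovery

Put $\gamma=\min_k|\gamma_k|$. We assume that
$$\gamma>0,\qquad\max_k|\gamma_k|\le\rho\gamma,\qquad \min_k\sigma_k^2\ge\frac1K,\qquad n\ge C_0\Big(K+\frac{K^{3/2}}{\gamma^2}\Big)\log^6n, \tag{2}$$
where $C_0$ is sufficiently large in terms of $\rho$. In this subsection and its proofs, the constants $C,c$ may depend on $\rho$ but not on $C_0$. Let $\tau_k=\gamma_k/\sqrt6$.

The first lemma controls $Q$ uniformly on a space of dimension about $K^2/2$, although there may be far fewer subjects than that.

**Lemma 4.1.** *Under (2), there is $\varepsilon\le C/(\sqrt{C_0}\log n)$ such that the following holds with probability at least $1-2n^{-2}$. The matrix $W$ is defined, $\|W^TW-I\|\le\varepsilon$, and every symmetric $B$ satisfies*
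$$\Big|Q(B)-\sum_{k}\tau_k^2\,(W^TBW)_{kk}^2\Big|\le\varepsilon\gamma^2\|B\|_F^2 .$$

The second lemma shows that this accuracy is enough for rounding.

**Lemma 4.2.** *Let $o_1,\dots,o_r$ be an orthonormal basis of $V$, with $r\le n$, and let $P_0$ project onto $\mathrm{span}\{o_ko_k^T\}$. Suppose $P$ has rank $r$ and $\|P-P_0\|\le\eta\le c/\log n$. Then, with probability at least $1-n^{-3}$, $\mathrm{Round}(P)$ returns a vector within $C\eta$ of $\pm o_k$ for some $k$.*

Together they give the main result.

**Theorem 4.1.** *Under (2), the algorithm of Section 3 recovers $Z$ with probability at least $1-1/n$.*

For example, let the $p_k$ lie in a fixed compact subset of $(0,1)\setminus\{1/2\}$. Then every large $K\le cn^{2/3}/\log^4n$ is allowed. For equal probabilities, the theorem combines with Proposition 2.1 as follows.

**Corollary 4.1.** *Let all $p_k$ equal $p\in[K^{-1/2},1/2]$. If $n\ge Cn_*\log^6n$, then $Z$ can be recovered in polynomial time with probability at least $1-1/n$.*

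### 4.2 A Lower Bound for Low-Degree Polynomials

Now let all $p_k$ equal $p\le1/2$, and write $z^{(1)},\dots,z^{(K)}$ for the columns of $Z$. For $e\subset\{1,\dots,n\}$ and $z\in\{0,1\}^n$, define
$$\zeta_e(z)=\prod_{a\in e}(z_a-p),\qquad \chi_e=\zeta_e/\sigma^{|e|},\qquad \xi=\frac1{\sqrt K}\sum_{k=1}^K\chi_{\{1,2,3\}}(z^{(k)}).$$
Up to scale, $\xi$ is the number of features shared by subjects $1,2,3$, minus its best affine predictor from $ZZ^T$. It has mean zero and variance one, and it does not depend on the order of the columns. Any method that recovers $Z$ also computes $\xi$. Following Schramm and Wein [19], we ask how well polynomials can estimate it.

Let $\mathcal E$ be the family of sets of one or two subjects, and let $\nu$ be the law of a column. Consider the tilted laws
$$\nu_\theta\propto\exp\Big(\sum_{e\in\mathcal E}\theta_e\zeta_e\Big)\,\nu$$
and their moments $\mu_e(\theta)=\int\chi_e\,d\nu_\theta$. The map $\theta\mapsto\mu=(\mu_e)_{e\in\mathcal E}$ has the invertible Jacobian $\mathrm{diag}(\sigma^{|e|})$ at zero. Near zero we can therefore expand
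$$\mu_{\{1,2,3\}}=\sum_{\alpha\neq0}F_\alpha\,\mu^\alpha , \tag{3}$$
where $\alpha=(\alpha_e)_{e\in\mathcal E}$ runs over multi-indices.

We view $\alpha$ as a multigraph on the subjects, with $|\alpha|=\sum_e\alpha_e$ edges and degrees $d_a=\sum_{e\ni a}\alpha_e$. Subjects $1,2,3$ are the *roots*. Any other subject of positive degree is *inner*.

**Lemma 4.3.** *We have $F_\alpha=0$ unless every root has degree at least one and every inner vertex has degree at least three. In that case, with $j=|\alpha|$,*
$$F_\alpha^2\le(Cj^{12})^j\prod_{a\ \mathrm{root}}\sigma^{2-2d_a}\prod_{\substack{a\ \mathrm{inner}\\ d_a=3}}\gamma^2\prod_{\substack{a\ \mathrm{inner}\\ d_a\ge4}}\sigma^{4-2d_a}.$$

This lemma explains the two terms in $n_*$. In the proof of the next theorem, each edge carries a factor $1/K$, and each inner vertex can be chosen in $n$ ways. A vertex of degree three thus contributes $n\gamma^2/K^{3/2}$. When $\gamma=0$, the leading contribution is $n/K^2$, from degree four.

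**Theorem 4.2.** *There is an absolute constant $C_1$ with the following property. Let $D\ge1$, $p^2K\ge C_1D^{15}$ and $n\le n_*/(C_1D^{30})$. Then every polynomial $f$ of degree at most $D$ in the entries of $ZZ^T$ satisfies*
$$\mathbb E(f-\xi)^2\ge1-\frac{C_1D^{23}}{\sqrt K}.$$

To interpret the bound, fix $\epsilon\in(0,1/2)$ and suppose that $p\ge K^{-1/2+\epsilon}$ and $n\le n_*K^{-\epsilon}$. Then polynomials of degree $K^{\epsilon/50}$ are asymptotically no better than the estimator $f=0$. The exponent therefore agrees with Corollary 4.1.

Theorem 4.2 is unconditional, but it concerns a restricted class of estimators. Low-degree polynomials are a standard proxy for spectral and message-passing methods. The theorem does not exclude every polynomial-time algorithm.

## 5 Discussion

### 5.1 Related Work

The closest results are [6, 11, 12, 25], which cover $K=O(\sqrt n)$. Very sparse factors are easier. With symmetrically distributed coefficients and density at most $c/\sqrt K$, the method of Spielman, Wang and Wright [24] needs $O(K\log K)$ subjects [3]. Chen, Song, Tao and Zhang [5] factor $ZZ^T$ when each row has few ones.

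For a single sparse vector planted in a Gaussian subspace, fourth-moment methods need about $p^2K^2$ subjects [9, 16]. Our bound $pK^{3/2}$ is smaller whenever $p\gg K^{-1/2}$. In independent component analysis based on fourth cumulants, Auddy and Yuan [1] identify $K^2$ as the computational threshold. For one non-Gaussian direction whose first non-Gaussian moment has order $k$, the scale $K^{k/2}$ is known [7]. In our problem all $K$ directions are non-Gaussian, and they must be separated from one another. Lattice reduction finds one binary vector in an otherwise Gaussian subspace with very few subjects [27], but that analysis relies on the other directions being continuous. Barbier, Camilli, Ko and Okajima [2] argue on physical grounds that factorization with discrete entries is hard when $K$ is proportional to $n$. Theorem 4.2 gives rigorous low-degree evidence in that regime.

Several of our tools have earlier sources. The form $Q$ is a decoupled empirical version of the matrix $\sum_kT_k\otimes T_k$ used by Hopkins, Shi and Steurer [10] for tensor PCA. Lemma A.1 follows Rudelson's argument [17]. Decomposition of orthogonal tensors under spectral-norm error was achieved, by other procedures, in [14, 18]. Our rounding uses the principle that repeated measurements purify a quantum state [15]. The lower bound uses a dual certificate, as in Wein [26] and Sohn and Wein [23]. We build it from (3), which is a small-correlation expansion of the kind studied for the inverse Ising problem [20].

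### 5.2 Noisy Observations

Since $ZZ^T$ has integer entries, entrywise errors below $1/2$ can be removed by rounding. Consider the linear Gaussian factor model $Y=ZA+E\in\mathbb R^{n\times d}$, where $A$ and $E$ have standard normal entries, independent of each other and of $Z$. Chen, Gao and Zhao [4, Lemma A.1] show that, given $Z$,
$$\mathbb P\Big(\max_{i,j}\big|(YY^T/d-ZZ^T-I)_{ij}\big|>t\Big)\le n^2\exp\big(-cd\min(t^2/h^2,\,t/h)\big),$$
where $h\le K+1$ is the largest entry of $ZZ^T+I$. Taking $t=1/3$ and applying Theorem 4.1 to the rounded matrix gives the following.

**Corollary 5.1.** *If (2) holds and $d\ge CK^2\log n$, then $Z$ can be recovered from $Y$ in polynomial time with probability at least $1-2/n$.*

We do not claim that this number of measurements is optimal, and we have not optimized the powers of $\log n$ and $D$.

## References

1. A. Auddy and M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. *Annals of Statistics*, 2025.
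2. J. Barbier, F. Camilli, J. Ko and K. Okajima. Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance. *Physical Review X*, 2025.
3. J. Błasiok and J. Nelson. An improved analysis of the ER-SpUD dictionary learning algorithm. *ICALP*, 2016.
4. M. Chen, C. Gao and H. Zhao. Posterior contraction rates of the phylogenetic Indian buffet processes. *Bayesian Analysis*, 2016. arXiv:1307.8229.
5. S. Chen, Z. Song, R. Tao and R. Zhang. Symmetric sparse Boolean matrix factorization and applications. *ITCS*, 2022.
6. J.-S. Coron and A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. *CRYPTO*, 2020.
7. R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024.
8. T. Griffiths and Z. Ghahramani. The Indian buffet process: an introduction and review. *JMLR*, 2011.
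9. S. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*, 2016.
10. S. Hopkins, J. Shi and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.
11. R. Kueng and J. Tropp. Binary component decomposition, Parts I and II. arXiv:1907.13603 and arXiv:1907.13602, 2019.
12. K. Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858, 2026.
13. F. Lust-Piquard. Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. *C. R. Acad. Sci. Paris*, 1986.
14. T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
15. H. Maassen and B. Kümmerer. Purification of quantum trajectories. In *Dynamics & Stochastics*, IMS, 2006.
16. C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
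17. M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.
18. T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
19. T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.
20. V. Sessak and R. Monasson. Small-correlation expansions for the inverse Ising problem. *Journal of Physics A*, 2009.
21. R. Shepard and P. Arabie. Additive clustering: representation of similarities as combinations of discrete overlapping properties. *Psychological Review*, 1979.
22. M. Slawski, M. Hein and P. Lutsik. Matrix factorization with binary components. *NeurIPS*, 2013.
23. Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
24. D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.
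25. A.-J. van der Veen. Analytical method for blind binary signal separation. *IEEE Transactions on Signal Processing*, 1997.
26. A. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. *STOC*, 2023.
27. I. Zadik, M. J. Song, A. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## Appendix A: Proofs

### A.1 Preparatory Bounds

Let $s\in\mathbb R^K$ have independent coordinates with mean zero and variance one, bounded in absolute value by $b\le\sqrt K$. Bernstein's inequality, applied to $\langle v,s\rangle$ and to $\sum_ks_k^2$, gives for $q\ge2$
$$\|\langle v,s\rangle\|_{(q)}\le C\big(\sqrt q\,\|v\|+qb\|v\|_\infty\big),\qquad \|s\|_{(q)}\le C\sqrt{qK}. \tag{4}$$

We use two elementary facts repeatedly. If $q\ge\log n$, a maximum of at most $n$ variables has $L^q$ norm at most $\mathrm e$ times the largest individual $L^q$ norm. Also, $\|R\|\le \mathrm e\|R\|_{(q)}$ with probability at least $1-\mathrm e^{-q}$.

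**Lemma A.1.** *Let $(s_i,R_i)$, $i\le m$, be independent copies of $(s,R)$. Here $R$ is a symmetric matrix of order at most $K$, which may depend on $s$. Suppose $K,m\le n$, $q\ge2\log n$ and $\delta=q\sqrt{K/m}\le1$. Then*
$$\Big\|\frac1m\sum_is_is_i^T-I\Big\|_{(q)}\le C\delta,\qquad \Big\|\frac1m\sum_is_is_i^T\otimes R_i-\mathbb E[ss^T\otimes R]\Big\|_{(q)}\le C\delta\,\|R\|_{(3q)} .$$

### A.2 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Let $s$ be the contrast of three of the vectors $t_i$. Its coordinates are independent, with mean zero, variance one and third moments $(8-1-1)\gamma_k/6^{3/2}=\tau_k$. They are bounded by $b=\max_k\sigma_k^{-1}\le\sqrt K$.

Put $q=2\log n$ and $\delta=q\sqrt{K/m}$. By (1) and (2),
$$b^2+\sqrt K\le C(\gamma^2+\sqrt K),\qquad \delta^2\le\frac{C}{C_0q^4}\cdot\frac{\gamma^2}{\gamma^2+\sqrt K}. \tag{5}$$
In particular, Lemma A.1 applies with the exponents $q$ and $3q$.

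Let $\hat S$ be the average of $ss^T$ over the triples of $I_0$. By Lemma A.1, $\|\hat S-I\|\le C\delta$ with probability at least $1-n^{-2}$. On this event $W$ is defined and $W\hat SW^T=I$. Hence $G=W^TW=\hat S^{-1}$ satisfies $\|G-I\|\le C\delta$. We now condition on such a realization of $I_0$.

Write $y_i=Ws_i$ and $y_j'=Ws_j'$. Then $Q(B)$ is the quadratic form of the $K^2\times K^2$ matrix
$$N=\frac1{m^2}\sum_{i,j}(s_i^TGs_j')\;s_is_i^T\otimes s_j's_j'^T,$$
evaluated at $W^TBW$. Define
$$T(v)=\mathbb E[\langle v,s\rangle ss^T]=\mathrm{diag}(\tau_kv_k),\qquad \Delta(v)=\frac1m\sum_i\langle v,s_i\rangle s_is_i^T-T(v),$$
and define $\Delta'$ in the same way from the $s_j'$. For fixed $v$, Lemma A.1 with $R=\langle v,s\rangle$ and (4) give
$$\|\Delta(v)\|_{(3q)}=\|\Delta'(v)\|_{(3q)}\le C\delta\big(\sqrt q\,\|v\|+qb\|v\|_\infty\big). \tag{6}$$

With $e_k$ the standard basis, $N=\sum_k(T+\Delta)(e_k)\otimes(T+\Delta')(Ge_k)$. By linearity and the symmetry of $G$, this equals $N_0+N_1+N_2+N_3$, where
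$$N_0=\sum_kT(e_k)\otimes T(Ge_k),\qquad N_1=\sum_kT(e_k)\otimes\Delta'(Ge_k),$$
$$N_2=\sum_k\Delta(Ge_k)\otimes T(e_k),\qquad N_3=\sum_k\Delta(e_k)\otimes\Delta'(Ge_k).$$

The matrix $N_0$ is diagonal, with entry $\tau_k\tau_lG_{kl}$ at index $(k,l)$. It is therefore within $C\gamma^2\delta$ of the diagonal matrix $\bar N$ with entries $\tau_k^2\mathbf 1\{k=l\}$.

Since $T(e_k)=\tau_ke_ke_k^T$, the matrices $N_1$ and $N_2$ are block diagonal after reordering the indices. Thus (6) gives
$$\|N_1\|_{(q)}+\|N_2\|_{(q)}\le C\gamma\,\delta qb .$$

Given $I_2$, the matrix $N_3$ is the centered average of the independent matrices $s_is_i^T\otimes\Delta'(Gs_i)$. We apply Lemma A.1 conditionally and integrate over $I_2$. We then apply (6) conditionally on $s$. This yields
$$\|N_3\|_{(q)}\le C\delta\,\|\Delta'(Gs)\|_{(3q)}\le C\delta^2\,\Big\|\sqrt q\,\|Gs\|+qb\|Gs\|_\infty\Big\|_{(3q)}\le C\delta^2q^2(\sqrt K+b^2).$$
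The last step uses (4), which bounds the $L^{3q}$ norm of each coordinate of $Gs$ by $Cqb$.

Combining these bounds with (5) gives $\|N-\bar N\|_{(q)}\le C\gamma^2/(\sqrt{C_0}\,q)$. Markov's inequality and $\|W^TBW\|_F\le2\|B\|_F$ finish the proof. ∎

**Proof of Lemma 4.2.** We work in the basis $o_1,\dots,o_r$, in which $P_0$ extracts the diagonal of a matrix.

*Any returned vector is accurate.* If $\|P(vv^T)\|_F\ge0.99$, then $\sum_kv_k^4\ge(0.99-\eta)^2\ge0.96$. Hence $v_k^2\ge0.96$ for some $k$. The matrix $P_0(vv^T)$ then has leading eigenvector $o_k$ and eigengap at least $0.92$. It differs from $P(vv^T)$ by at most $\eta$. By the Davis–Kahan theorem, the returned vector is within $C\eta$ of $\pm o_k$.

It remains to show that each trial stops with probability at least $1/2$.

*Comparison with diagonal matrices.* Write the matrices drawn in a trial as $\Gamma_l=P\Xi_l$, where the $\Xi_l$ are independent standard Gaussian elements of $\mathrm{Sym}(V)$. Then $\Gamma_l^0=P_0\Xi_l$ is diagonal with independent standard normal entries. Since $P-P_0$ has rank at most $2r$,
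$$\mathbb E\|\Gamma_l-\Gamma_l^0\|_F^2\le2r\eta^2 .$$

For $\omega\in\{\cos,\sin\}^L$, put $M_\omega=\omega_L(\Gamma_L)\cdots\omega_1(\Gamma_1)$. Define $M_\omega^0$ in the same way from the $\Gamma_l^0$. For symmetric $\Gamma$ and any $M$,
$$\|\cos(\Gamma)M\|_F^2+\|\sin(\Gamma)M\|_F^2=\|M\|_F^2, \tag{7}$$
and the same holds for multiplication on the right. In particular, given the $\Gamma_l$, the trial ends at $M_\omega$ with probability $\|M_\omega\|_F^2/r$.

Now replace the factors of $M_\omega$ by those of $M_\omega^0$ one at a time. At each replacement, (7) removes all the other factors from the sum over $\omega$. Therefore
$$\Big(\sum_\omega\|M_\omega-M_\omega^0\|_F^2\Big)^{1/2}\le\sum_{l}\big\|\mathrm e^{\mathrm i\Gamma_l}-\mathrm e^{\mathrm i\Gamma_l^0}\big\|_F\le\sum_l\|\Gamma_l-\Gamma_l^0\|_F .$$

*The diagonal products are nearly of rank one.* Let $\lambda_k(\omega)$ be the diagonal entries of $M_\omega^0$. Let $M_\omega^1$ keep only an entry of largest absolute value. Then $\|M_\omega^0-M_\omega^1\|_F^2\le\sum_{k\ne k'}|\lambda_k(\omega)\lambda_{k'}(\omega)|$. For $k\ne k'$, the sum over $\omega$ factorizes and gives
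$$\mathbb E\sum_\omega|\lambda_k(\omega)\lambda_{k'}(\omega)|=\beta^L,\qquad \beta=\mathbb E\big[|\cos g\cos g'|+|\sin g\sin g'|\big]<1,$$
where $g,g'$ are independent standard normal variables. For $C_L$ large and $c$ small, it follows that
$$\mathbb E\,\frac1r\sum_\omega\|M_\omega-M_\omega^1\|_F^2\le\big(\sqrt2L\eta+\sqrt{r\beta^L}\big)^2\le10^{-5}.$$

By Markov's inequality, the selected $\omega$ satisfies $\|M_\omega-M_\omega^1\|_F\le0.01\|M_\omega\|_F$ with probability at least $0.9$. In that case $\|M_\omega\|\ge0.98\|M_\omega\|_F$. The leading left singular vector then has $1-v_k^2\le(0.01/0.98)^2$ for some $k$. Hence $\|P(vv^T)\|_F\ge v_k^2-\eta\ge0.99$, and the trial stops. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.1

**Proof of Theorem 4.1.** Condition on rows in $I_0\cup I_1\cup I_2$ for which the conclusion of Lemma 4.1 holds.

*The deflated problems.* For nonempty $J\subset\{1,\dots,K\}$, let $\iota_J:\mathbb R^J\to\mathbb R^K$ be the coordinate inclusion, and let $V_J$ be the range of $W\iota_J$. The columns $o_j$ of
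$$O_J=W\iota_J(\iota_J^TW^TW\iota_J)^{-1/2}$$
form an orthonormal basis of $V_J$, and
$$\|W^TO_J-\iota_J\|\le C\varepsilon. \tag{8}$$
Every $B\in\mathrm{Sym}(V_J)$ has the form $O_JB_0O_J^T$, and (8) gives $\|W^TBW-\iota_JB_0\iota_J^T\|_F\le C\varepsilon\|B\|_F$. Lemma 4.1 therefore implies
$$\Big|Q(B)-\sum_{j\in J}\tau_j^2(o_j^TBo_j)^2\Big|\le C\varepsilon\gamma^2\|B\|_F^2 .$$
The comparison form has eigenvalues $\tau_j^2\ge\gamma^2/6$ on $\mathrm{span}\{o_jo_j^T\}$ and vanishes on the orthogonal complement. By the Davis–Kahan theorem, Lemma 4.2 applies on $V_J$ with $\eta=C\varepsilon$. Together with (8), it shows that with probability at least $1-n^{-3}$, Step 3(a) on $V_J$ returns $u$ with
$$\|W^Tu\mp e_k\|\le C\varepsilon\quad\text{for some }k\in J\text{ and some sign}. \tag{9}$$

*An ideal run.* Put $w^{(k)}=\sigma_kW^{-T}e_k$. Then $Xw^{(k)}$ is the $k$th column of $Z$, and $V_J\cap(w^{(k)})^\perp=V_{J\setminus\{k\}}$.

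Consider a run in which Step 3(b) is replaced by an oracle returning $w^{(k)}$ for the index $k$ in (9). With probability at least $1-Kn^{-3}$, (9) holds in every round, and this run outputs all the columns. Its vectors $u$ are independent of the rows in $I_3$.

*The actual run.* We show that the actual run, with the same internal randomness, agrees with the ideal run. Let $u$ be a vector of the ideal run, and let $v=W^Tu\mp e_k$ as in (9). For $i\in I_3$,
$$\langle u,x_i\rangle=\pm z_{ik}/\sigma_k+\langle v,\mathbb Et_i\rangle+\langle v,t_i-\mathbb Et_i\rangle .$$
The middle term does not depend on $i$. Apply (4) with exponent $4\log n$ and take a union bound over all rounds and all $i$. With probability at least $1-n^{-2}$, every last term is at most $C\varepsilon b\log n$ in absolute value. By (1), $b\le\rho/\sigma_k$, so this bound is at most $1/(5\sigma_k)$ when $C_0$ is large.

By Lemma A.1, the contrasts in $I_3$ span $\mathbb R^K$ with probability at least $1-n^{-2}$. The columns of $Z$ and the constant vector are then linearly independent on $I_3$. In particular, both values of $z_{ik}$ occur there.

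On these events the widest gap separates the two values. The labels are thus $\ell_i=z_{ik}$ for all $i\in I_3$, or $\ell_i=1-z_{ik}$ for all $i\in I_3$. The linear system has the unique solution $(w^{(k)},0)$ in the first case and $(-w^{(k)},1)$ in the second. So Step 3(b) returns $w^{(k)}$, and the two runs agree by induction on the round.

The total failure probability is at most $5n^{-2}\le1/n$. ∎

**Proof of Corollary 4.1.** The range of $p$ forces $K\ge4$, $\sigma^2\ge p/2\ge1/K$ and $\gamma^2\le1/p\le\sqrt K$. If $\gamma^2\ge K^{-1/2}$, then $n_*=K^{3/2}/\gamma^2\ge K$, and Theorem 4.1 applies with $\rho=1$. Otherwise $n_*=K^2$ and $\gamma^2\le1/2$. By (1) this means $p\ge1/3$, so Proposition 2.1 applies. ∎

### A.4 Proof of Theorem 4.2

*A dual certificate.* The hypotheses give $D\le K/2$. For $\alpha$ with $j=|\alpha|\le D$, list its edges with multiplicity as $e_1,\dots,e_j$. Put $(K)_j=K(K-1)\cdots(K-j+1)$ and
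$$h_\alpha=\frac1{(K)_j}\sum_{k_1,\dots,k_j\ \mathrm{distinct}}\ \prod_{l=1}^j\chi_{e_l}(z^{(k_l)}).$$
The $\chi_e$ are orthonormal under $\nu$. Hence the $h_\alpha$ are orthogonal, and
$$\mathbb Eh_\alpha^2=\frac{\prod_e\alpha_e!}{(K)_j}\le(2D/K)^j .$$
When the columns are drawn independently from $\nu_\theta$, the mean of $h_\alpha$ is $\mu(\theta)^\alpha$.

Let $U=\sqrt K\sum_{1\le|\alpha|\le D}F_\alpha h_\alpha$. By (3), the mean of $\xi-U$ under the tilted law is $O(\|\theta\|^{D+1})$. Multiplying by the normalizing constant of the tilt, we get
$$\mathbb E\Big[(\xi-U)\exp\Big(\sum_{e\in\mathcal E}\theta_e\sum_k\zeta_e(z^{(k)})\Big)\Big]=O(\|\theta\|^{D+1}).$$
All derivatives of order at most $D$ therefore vanish at $\theta=0$. Thus $\xi-U$ is orthogonal to every polynomial of degree at most $D$ in the sums $\sum_k\zeta_e(z^{(k)})$, $e\in\mathcal E$.

The entries of $ZZ^T$ are affine functions of these sums. Consequently
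$$\mathbb E(f-\xi)^2=1-2\,\mathbb E[fU]+\mathbb Ef^2\ge1-\mathbb EU^2, \tag{10}$$
where $\mathbb EU^2\le K\sum_{1\le|\alpha|\le D}F_\alpha^2(2D/K)^{|\alpha|}$.

*Summing over multigraphs.* Group the nonzero terms by the number $j$ of edges, the set $S_3$ of inner vertices of degree three, and the set $S_4$ of the remaining inner vertices. Each multigraph has at most $2D$ vertices, so a group has at most $(4D^2)^j$ members.

Put $\tilde K=K/(C_2D^{15})$. Choose the absolute constant $C_2$ so that, with $C$ from Lemma 4.3,
$$(CD^{12})^j(2D/K)^j(4D^2)^j\le2^{-j}\tilde K^{-j}.$$
For $C_1$ large, $\sigma^4\tilde K\ge p^2\tilde K/4\ge1$. In particular $\tilde K\ge16$. Since $\sum_ad_a\le2j$, we have $\tilde K^{-j}\le\prod_a\tilde K^{-d_a/2}$. Multiplying each vertex factor in Lemma 4.3 by $\tilde K^{-d_a/2}$ gives

- $\sigma^2(\sigma^4\tilde K)^{-d_a/2}\le\tilde K^{-1/2}$ for a root;
- $\gamma^2\tilde K^{-3/2}$ for a vertex of $S_3$;
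- $\sigma^4(\sigma^4\tilde K)^{-d_a/2}\le\sigma^{-4}\tilde K^{-2}$ for a vertex of $S_4$.

Summing over $j$, $S_3$ and $S_4$, we obtain
$$\mathbb EU^2\le K\tilde K^{-3/2}\exp\big(n\gamma^2\tilde K^{-3/2}+n\sigma^{-4}\tilde K^{-2}\big).$$
By (1), $\sigma^{-4}=(\sigma^{-2}+4)\gamma^2+16\le2\sqrt{\tilde K}\gamma^2+16$. The exponent is therefore at most $19(K/\tilde K)^2n/n_*$, which is at most one when $C_1\ge19C_2^2$. Hence $\mathbb EU^2\le\mathrm eC_2^{3/2}D^{23}/\sqrt K$, and (10) proves the theorem. ∎

## Appendix B: Proofs of Technical Results

**Proof of Lemma 4.3.** We give each subject its own complex probability and use analyticity in these probabilities.

*Rescaled moments.* Let $S\supset\{1,2,3\}$ be a set of $v$ subjects, and let $\mathbf p=(p_a)_{a\in S}\in\mathbb C^S$. In this proof, $\nu$ is the complex product measure on $\{0,1\}^S$ with weights $1-p_a$ and $p_a$. Also $\zeta_e=\prod_{a\in e}(z_a-p_a)$, and $\mathcal E$ is restricted to subsets of $S$.

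Let $\partial_ag=g|_{z_a=1}-g|_{z_a=0}$ and $\partial_e=\prod_{a\in e}\partial_a$. For nonempty $e\subset S$, define
$$g_\theta=\exp\Big(\sum_{e'\in\mathcal E}\theta_{e'}\zeta_{e'}\Big),\qquad \lambda_e(\theta)=\frac{\nu(\partial_eg_\theta)}{\nu(g_\theta)} .$$
The identity $\nu(\zeta_eg)=\nu(\partial_eg)\prod_{a\in e}p_a(1-p_a)$ shows that $\mu_e=\sigma^{|e|}\lambda_e$ when all $p_a=p$.

Since $\nu(\partial_e\zeta_{e'})=\mathbf 1\{e=e'\}$, the map $\theta\mapsto\lambda=(\lambda_e)_{e\in\mathcal E}$ has identity Jacobian at zero. Near zero we may thus write
$$\lambda_{\{1,2,3\}}=\Phi(\lambda)=\sum_\alpha\Phi_\alpha(\mathbf p)\lambda^\alpha .$$

For a subject $a$, let $\theta^a$ and $\lambda^a$ collect the coordinates indexed by sets containing $a$. If $\theta^a=0$, then $\lambda_e=0$ for every $e\ni a$, and the other $\lambda_e$ are those of the system without $a$. By uniqueness of the local inverse, $\lambda^a=0$ forces $\theta^a=0$. Hence
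$$\theta^a=O(\|\lambda^a\|). \tag{11}$$

Two consequences follow. First, $\Phi_\alpha=0$ if a root has degree zero. Second, other subjects of degree zero can be deleted without changing $\Phi_\alpha$. We may therefore take $S$ to be the set of subjects of positive degree. Then $v\le2j$ and
$$F_\alpha=\sigma^{3-\sum_ad_a}\,\Phi_\alpha(p,\dots,p). \tag{12}$$

*A uniform bound.* Let $\Omega\subset\mathbb C$ be the open $(2/v)$-neighborhood of $[0,1]$. For $\mathbf p\in\Omega^S$, the measure $\nu$ has total variation at most $(1+4/v)^v\le \mathrm e^4$. Moreover, $|\sum_e\theta_e\zeta_e|\le4v^2\|\theta\|_\infty$. Expanding the exponential gives, for $\|\theta\|_\infty\le c/v^2$,
$$\|\lambda(\theta)-\theta\|_\infty+|\lambda_{\{1,2,3\}}(\theta)|\le Cv^4\|\theta\|_\infty^2 .$$

Choose $r=c/v^4$ so small that $R(\theta)=\lambda(\theta)-\theta$ is bounded by $r/8$ on the polydisc of radius $r$. By Cauchy's estimate, $R$ is $\frac14$-Lipschitz in the maximum norm on the polydisc of radius $r/2$. For $\|\lambda\|_\infty<r/4$, the map $\theta\mapsto\lambda-R(\theta)$ is then a contraction of that polydisc. Its iterates converge uniformly, so the inverse map is holomorphic in $(\lambda,\mathbf p)$.

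Thus $\Phi$ is holomorphic and bounded by one for $\|\lambda\|_\infty<r/4$ and $\mathbf p\in\Omega^S$. Cauchy's formula shows that $\Phi_\alpha$ is holomorphic on $\Omega^S$, with
$$|\Phi_\alpha(\mathbf p)|\le(Cv^4)^j. \tag{13}$$

*Vanishing coefficients.* Fix an inner vertex $a$, and put $\ell=\theta_{\{a\}}+\sum_{a'\ne a}\theta_{\{a,a'\}}\zeta_{\{a'\}}$. Integrating $z_a$ out of $g_\theta$ replaces the factor $\exp(\zeta_{\{a\}}\ell)$ by $\exp\psi(\ell)$, where
$$\psi(\ell)=\log\big(p_a\mathrm e^{(1-p_a)\ell}+(1-p_a)\mathrm e^{-p_a\ell}\big)=p_a(1-p_a)\Big(\frac{\ell^2}2+(1-2p_a)\frac{\ell^3}6\Big)+O(|\ell|^4).$$
On the cube, $\ell^2$ is a constant plus a linear combination of the $\zeta_e$ with $e\in\mathcal E$ and $a\notin e$. The quadratic term can therefore be absorbed into the remaining parameters.

Put $\kappa=4$ if $p_a=1/2$, and $\kappa=3$ otherwise. By (11), the integrated weight is proportional to $g_{\tilde\theta}\cdot(1+O(\|\lambda^a\|^\kappa))$. Here $\tilde\theta$ is a parameter of the system on $S\setminus\{a\}$, and it tends to zero with $\lambda$. For every $e\not\ni a$, including $e=\{1,2,3\}$, the value $\lambda_e(\theta)$ thus differs by $O(\|\lambda^a\|^\kappa)$ from its value at $\tilde\theta$ in the smaller system. Writing $\Phi'$ for the function $\Phi$ of that system, we conclude that near zero
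$$\Phi(\lambda)=\Phi'\big((\lambda_e)_{e\not\ni a}\big)+O(\|\lambda^a\|^\kappa).$$
If $p_a=0$, then $\psi\equiv0$ and the error term vanishes.

The degree of the monomial $\lambda^\alpha$ in the variables $\lambda^a$ is $d_a$. Hence $\Phi_\alpha(\mathbf p)=0$ in each of the following cases:

- $d_a\in\{1,2\}$;
- $d_a=3$ and $p_a=1/2$;
- $p_a=0$.

The first case completes the proof of the first assertion of the lemma.

*Dividing out the zeros.* Suppose now that all inner degrees are at least three, so that there are at most $j$ inner vertices. Put $\pi_a(x)=x(1-2x)$ if $d_a=3$, and $\pi_a(x)=x$ if $d_a\ge4$. By the last two cases, $\Phi_\alpha(\mathbf p)/\prod_{a\ \mathrm{inner}}\pi_a(p_a)$ is holomorphic on $\Omega^S$.

At distance exactly $1/v$ from $[0,1]$ we have $|\pi_a|\ge v^{-2}$. The maximum principle in each inner variable, together with (13), gives
$$|\Phi_\alpha(p,\dots,p)|\le(Cj^6)^j\prod_{a\ \mathrm{inner}}|\pi_a(p)| .$$
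We insert this in (12) and use $p\le2\sigma^2$ and $(1-2p)^2=\gamma^2\sigma^2$. The stated bound follows. ∎

**Proof of Lemma A.1.** We use the noncommutative Khintchine inequality [13] in the following form. For fixed symmetric matrices $H_i$ of order at most $\mathrm e^q$ and independent uniform signs $\epsilon_i$,
$$\Big\|\sum_i\epsilon_iH_i\Big\|_{(q)}\le C\sqrt q\,\Big\|\sum_iH_i^2\Big\|^{1/2}.$$
Take $H_i=s_is_i^T\otimes R_i$ and $\hat S=m^{-1}\sum_is_is_i^T$. Then
$$\sum_iH_i^2\preceq m\max_i\|s_i\|^2\max_i\|R_i\|^2\,(\hat S\otimes I).$$
Symmetrization gives
$$\Big\|\frac1m\sum_i(H_i-\mathbb EH_i)\Big\|_{(q)}\le C\sqrt{q/m}\;\Big\|\max_i\|s_i\|\cdot\max_i\|R_i\|\cdot\|\hat S\|^{1/2}\Big\|_{(q)}. \tag{14}$$

First take $R=1$. The Cauchy–Schwarz inequality and (4) show that $x=\|\hat S-I\|_{(q)}$ satisfies $x\le C\delta\sqrt{1+x}$. So $x\le C(\delta+\delta^2)$, which proves the first claim. The same argument at exponent $3q$ gives $\|\hat S\|_{(3q)}\le C$. The second claim follows from (14) by Hölder's inequality with three equal exponents. ∎

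**Proof of Proposition 2.1.** A nonzero multilinear polynomial of degree at most two is nonzero at a random row of $Z$ with probability at least $1/9$. To see this, choose a monomial of highest degree and condition on all the variables outside it.

Consider the vectors $(z_{ik}z_{il})_{k\le l}$, one for each row $i$. Until they span $\mathbb R^{K(K+1)/2}$, each new row increases their span with conditional probability at least $1/9$. For $n\ge CK^2$, a Chernoff bound shows that they span the whole space with probability at least $1-1/n$.

On this event, let $X=ZA$ be any basis of the column space, with rows $x_i$. For symmetric $B$, the vector $(x_i^TBx_i)_{i\le n}$ lies in the column space if and only if $ABA^T$ is diagonal. The space of such $B$ is found by linear algebra. For two independent Gaussian elements $B_1,B_2$ of it, $B_1B_2^{-1}$ almost surely has distinct eigenvalues. Its eigenvectors are the columns of $A^{-1}$, up to scale. Multiplying them by $X$ and rescaling the nonzero entries to one gives the columns of $Z$. ∎
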